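# Perfect Memory and Optimal Classification Share a Threshold in Wide and Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely wide and deep networks can classify with a singular kernel, and they are Bayes optimal when the order $\alpha$ of the singularity equals the data dimension $d$. We ask what the same networks remember when they are trained as autoencoders and then iterated. Call a network a *perfect memory* if, for every finite training set, its attractors are exactly the training examples. For centered activation functions, we give a necessary and sufficient condition for perfect memory, and an explicit quadratic activation that satisfies it. The threshold is again $\alpha=d$: no smaller order gives a perfect memory, and every larger order is attained by one. The threshold itself is attained if and only if $d$ is $2$ or $3$, so only in these dimensions can one activation give both an optimal classifier and a perfect memory. For $d\ge4$, every optimal activation produces spurious attractors, even on random data with probability bounded away from zero. In every dimension, however, perfect memory is compatible with arbitrarily small asymptotic excess risk.

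## 1 Introduction

Neural networks that fit their training data exactly show two different abilities. As classifiers, they can predict well on new inputs. As autoencoders, they can store their training examples as attractors, so that iterating the network on a corrupted input recovers an example [20]. The second ability has a classical failure mode: iteration may end at a *spurious attractor*, a stable state that is not a training example.

Theory for trained autoencoders has concentrated on storage. It covers a single training example [20] and, for infinitely wide sigmoid networks, several examples of large norm [11]. These results are local and do not exclude spurious attractors, which the experiments of [20] found in some networks and not in others. For energy functions designed by hand, more is known. The works [3, 6] observed that inverse-power potentials obeying a maximum principle have no spurious states under gradient flow. This is Earnshaw's theorem from electrostatics, which has also been applied to training dynamics [18]. In a trained network, however, the potential cannot be chosen freely. To our knowledge, no earlier result characterizes the activations for which a trained autoencoder is free of spurious attractors.

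We obtain such a characterization for the networks of Radhakrishnan, Belkin and Uhler [19]. They showed that the output of an infinitely wide and deep network can tend to zero while its sign remains informative. The sign is then a vote with weights $R(\|x-\tilde x\|)/\|x-\tilde x\|^\alpha$, where $R$ is bounded, and the vote is Bayes optimal when $\alpha=d$. For an autoencoder, the analogue of the sign is the direction of the output. This suggests a question: *can the activation that makes a network an optimal classifier also make it a perfect memory?*

For networks with a singular kernel, the answer has three parts.

1. *Order $\alpha<d$:* some training set of $d+1$ examples has a spurious attractor.
2. *Order $\alpha>d$:* there is a perfect memory of every such order. None is Bayes optimal, but the asymptotic excess risk can be made arbitrarily small.
3. *Order $\alpha=d$:* a perfect memory exists if and only if $d\in\{2,3\}$.

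For example, $\phi(t)=\sqrt\epsilon\,t+\sqrt{1-\epsilon}\,(t^2-1)/\sqrt2$ with $\epsilon=e^{-d}/4$ gives a perfect memory in dimension $d$. It stores any number of examples, however close together, and almost every input converges to one of them. In contrast, the optimal cubic activations of [19] produce spurious attractors for every $d\ge2$.

The third part is decided by the factor $R$, which plays no role in Bayes optimality. Near the singularity, $R$ is asymptotically periodic in the logarithm of the distance. At order $d$, any oscillation of $R$ creates spurious attractors. We prove that the oscillation is unavoidable when $d\ge4$, and that it can be removed when $d$ is $2$ or $3$.

## 2 Taxonomy of Infinitely Wide and Deep Autoencoders

We use the setting of [19]. Networks are fully connected and have no biases. Data lie in $\mathcal S^d_+$, the part of the unit sphere of $\mathbb R^{d+1}$ in the non-negative orthant.

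Expand the activation in orthonormal Hermite polynomials as $\phi=\sum_k\pm\sqrt{a_k}\,h_k$. Its dual activation [5] is $f(z)=\sum_k a_kz^k$, and any non-negative summable sequence $(a_k)$ arises this way. Throughout, we assume
$$f(1)=1,\qquad f(z)\not\equiv z,\qquad \sum_{k\ge1} a_k\,k\log k<\infty .$$
The last condition is slightly stronger than square integrability of $\phi'$ under the Gaussian measure. We call $\phi$ *centered* if $a_0=0$.

Let $f_L$ be the $L$-fold iterate of $f$. With $z=x\cdot\tilde x$, the Neural Tangent Kernel (NTK) [10] for $L$ hidden layers satisfies
$$K^{(0)}(z)=z,\qquad K^{(L)}(z)=f_L(z)+K^{(L-1)}(z)\,f'(f_{L-1}(z)).$$
Let $X=[x_1|\cdots|x_n]$ hold distinct training examples, with Gram matrix $K^{(L)}_n$. As in [19], we omit the offset from initialization. Training on labels $y\in\{\pm1\}^{1\times n}$ gives the classifier
$$m_n(x)=\lim_{L\to\infty}\operatorname{sign}\big(y\,(K_n^{(L)})^{-1}K^{(L)}(X,x)\big),$$
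with ties broken arbitrarily. It is *Bayes optimal* if its error probability tends to the Bayes risk whenever the inputs have a density.

Training on the inputs themselves, and keeping the direction of the output, gives the autoencoder
$$T(x)=\lim_{L\to\infty}\frac{F^{(L)}(x)}{\|F^{(L)}(x)\|},\qquad F^{(L)}(x)=X(K_n^{(L)})^{-1}K^{(L)}(X,x).$$
We disregard inputs orthogonal to all training examples. They form a null set and never occur as outputs.

**Definition.** A fixed point $x^*$ of $T$ is an **attractor** if the iterates of every point in some neighborhood of $x^*$ in $\mathcal S_+^d$ converge to $x^*$. It is **spurious** if it is not a training example. An activation gives a **perfect memory** in dimension $d$ if, for every finite training set in $\mathcal S_+^d$, all training examples are attractors and there is no spurious attractor.

We follow the three cases of [19].

### Case 1 ($a_0=0$, $a_1>0$) networks can be perfect memories, and can also be optimal only if $d\in\{2,3\}$.

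Put $a=f'(0)<1$ and $b=f'(1)>1$. The rescaled NTK converges to
$$\psi(z)=\lim_{L\to\infty}a^{-L}f_L(z),$$
which is a singular kernel of order $\alpha=2\log(1/a)/\log b$ (see [19] and Supplementary Information A). Memory depends on a finer quantity, the **local order**
$$\omega(z)=\frac{(1-z^2)\,\psi'(z)}{z\,\psi(z)},\qquad 0<z<1 .$$

**Theorem 1.** *A Case 1 activation gives a perfect memory in dimension $d$ if and only if*
$$\alpha>1\quad\text{and}\quad \omega(z)\ge d\ \text{ for all } z\in(0,1).$$
*If $\alpha>1$ and $\omega>d$ on $(0,1)$, then for every training set the iterates of almost every input converge to a training example. If $\omega(z)<d$ for some $z$, then some training set of $d+1$ examples has a spurious attractor.*

The proof is in Supplementary Information B. Simple activations meet the condition (Supplementary Information C).

**Corollary 1.** *If $0<\epsilon\le e^{-d}/4$, then $\phi(t)=\sqrt\epsilon\,t+\sqrt{1-\epsilon}\,(t^2-1)/\sqrt2$ gives a perfect memory in dimension $d$.*

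Our main result determines which orders are compatible with perfect memory.

**Theorem 2.** *The set of orders $\alpha$ of Case 1 activations that give a perfect memory in dimension $d$ is*
$$[d,\infty)\ \text{ if } d\in\{2,3\},\qquad (d,\infty)\ \text{ otherwise}.$$
*There is a centered activation that gives both a Bayes optimal classifier and a perfect memory if and only if $d\in\{2,3\}$.*

For $d=2$, one such activation is $\phi=\sum_{k\ge1}2^{-k/2}h_k$. For $d=3$, one may take the dual activation
$$f=\psi^{-1}(b^{-3/2}\psi),\qquad \psi(z)=4\big[(1-z)^{-3/2}-(1-z)^{-5/4}\big], \tag{1}$$
for any sufficiently large $b$. All the Case 1 perfect memories that we construct satisfy $\omega>d$, so they recover a training example from almost every input.

In the other dimensions, the conflict disappears if we allow any positive tolerance.

**Theorem 3.** *For every $d$ and $\varepsilon>0$, some Case 1 activation gives a perfect memory in dimension $d$ and satisfies*
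$$\limsup_{n\to\infty}\mathbb P(m_n(x)\ne y)\le \text{Bayes risk}+\varepsilon$$
*for every distribution whose inputs have a density on $\mathcal S^d_+$.*

Theorems 2 and 3 are proved in Supplementary Information C–E. The next result, proved in Supplementary Information F, shows that the spurious attractors of optimal networks do not require specially chosen data.

**Theorem 4.** *Let $\phi$ be a centered activation that is Bayes optimal in dimension $d\ge2$. Suppose that $d\ge4$ or that $\phi$ is a polynomial. If the training examples are drawn independently from a positive continuous density on $\mathcal S_+^d$, then*
$$\liminf_{n\to\infty}\mathbb P(T\text{ has a spurious attractor})>0 .$$

### Case 2 ($a_0=a_1=0$) networks return the nearest training example.

The proof of [19, Theorem 3] applies to vector labels. It shows that $T(x)$ is the nearest training example whenever that example is unique. These networks are discontinuous perfect memories, corresponding formally to $\alpha=\infty$. Their classifier is the 1-nearest neighbor rule, which is not Bayes optimal.

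### Case 3 ($a_0>0$) networks that take a majority vote return the mean.

Under the hypothesis of [19, Proposition 1], which holds for ReLU, the proof given there yields $T(x)=\sum_i x_i/\|\sum_i x_i\|$ off the training set. With two training examples, neither is an attractor. We make no claim about other uncentered activations.

## 3 Outline of Proof Strategy for Theorems 1 and 2

In Case 1, the autoencoder increases the energy
$$\mathcal E(x)=\sum_{i=1}^n\Psi(x\cdot x_i),\qquad \Psi(z)=\int_0^z\psi ,$$
so a spurious attractor is a strict local maximum of $\mathcal E$. The spherical Laplacian of one term is $z\psi(z)(\omega(z)-d)$. If $\omega\ge d$, the maximum principle excludes such a maximum, as in [3, 6]. If $\omega(z)<d$, a suitable regular simplex of training examples has an attractor at its center.

For Theorem 2, we need to know which functions $\omega$ a network can realize. As in [15], we view $f$ as the offspring generating function of a branching process. Let $W$ be its limiting normalized population size, and put $\Lambda(s)=\mathbb E e^{-sW}$ and $\beta=\alpha/2$. The *Karlin–McGregor function* [13]
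$$\Theta(s)=s^\beta\,\psi(\Lambda(s))$$
satisfies $\Theta(bs)=\Theta(s)$. In Supplementary Information A we show that
$$\liminf_{z\to1}\omega(z)\le\alpha,\quad\text{with strict inequality unless }\Theta\text{ is constant.} \tag{2}$$
Thus a perfect memory has $\alpha\ge d$, and equality requires $\Theta$ to be constant.

The oscillations of $\Theta$ are often extremely small, and they vanish for branching processes that embed in continuous time; see [9, Section 1] and its references. The following lemma shows that they cannot vanish at order four or more. Its polynomial case is classical [13].

**Lemma 1.** *If $\alpha\ge4$, or if $f$ is a polynomial, then $\Theta$ is not constant.*

*Proof.* Suppose $\psi(\Lambda(s))=cs^{-\beta}$ for $s>0$. Since $W$ has a density, $|\Lambda(s)|<1$ whenever $\operatorname{Re}s\ge0$ and $s\ne0$. The identity extends to these $s$ by analyticity and continuity.

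Let $\beta\ge2$. Then $\gamma(t)=\Lambda(te^{i\pi/\beta})$ is defined for $t>0$, and
$$\psi(\gamma(t))=-ct^{-\beta}=\psi\big(\overline{\gamma(t)}\big).$$
Since $\mathbb EW=1$, the curve $\gamma$ is continuously differentiable. Differentiating the identity shows that $\psi'(\gamma(t))\neq0$.

Consider the set of $t>0$ for which $\gamma(t)$ is real. It is closed. It is open, because $\psi$ is injective on a disc around each real value $\gamma(t)$. It contains all large $t$, because $\gamma(t)\to0$ and $\psi'(0)=1$; for $\beta=2$ this uses the Riemann–Lebesgue lemma. Hence $\gamma$ is always real. This contradicts $\gamma(t)=1-te^{i\pi/\beta}+o(t)$ as $t\to0$.

If $f$ is a polynomial, then $\Lambda$ is entire. The identity $\Lambda(e^t)=\psi^{-1}(ce^{-\beta t})$, with the local inverse at $0$, extends to a half-plane $\operatorname{Re}t>t_0$. So $\Lambda(s)\to0$ as $|s|\to\infty$, contradicting Liouville's theorem. ∎

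The remaining work is constructive. For orders above $d$, we propagate a lower bound on $\omega$ backwards along the iteration of an explicit $f$. For $\alpha=d=3$, we prescribe the kernel and solve for the dual activation, as in (1). The difficulty is to show that every Taylor coefficient of the solution is non-negative. We prove this by comparison with a mixture of Poisson distributions.

## 4 Discussion

We characterized the centered activations for which an infinitely wide and deep autoencoder has exactly the training examples as attractors. We also determined when such an activation can classify optimally.

**Memorization versus Generalization.** Both thresholds come from the kernel $r^{-d}$. It gives every distance scale equal weight in a vote, which is why the vote is consistent [7]. The vector field $x/\|x\|^d$ is also divergence free away from the origin, which is why it has no stable equilibrium. Theorem 3 shows that networks can come arbitrarily close to having both properties in every dimension.

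**Role of the Bounded Factor.** Two activations of the same order can behave differently as memories. For $d=2$, the cubic of [19] and the activation $\sum_{k\ge1}2^{-k/2}h_k$ both have $a=1/2$ and $b=2$. Only the second gives a perfect memory.

**Basins of Attraction.** Our results determine which points are attractors, but not how large their basins are. In particular, Theorem 4 does not say that a typical input reaches a spurious attractor. Estimating basin sizes on random data remains open.

**Finite Networks.** As in [19], width and then depth tend to infinity for a fixed training set. We also project each output to the sphere. We leave open how wide and deep a finite network must be to avoid spurious attractors on a given training set.

# Supplementary Information

Unless stated otherwise, the activation is in Case 1. The letters $c,C$ denote positive constants that may change between occurrences.

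## A Preliminaries on the Infinite Depth Kernel

We use two classical facts; see [2, Chapter I] and [9, Section 1].

**Koenigs' theorem.** The limit $\psi=\lim a^{-L}f_L$ exists locally uniformly in the unit disc and has non-negative Taylor coefficients. It is the unique analytic solution of $\psi\circ f=a\psi$ with $\psi(0)=0$ and $\psi'(0)=1$. In particular,
$$z\psi'(z)\ge\psi(z),\qquad 0\le z<1. \tag{3}$$

**The Kesten–Stigum limit.** Under our moment assumption, there is a random variable $W>0$ with a density and mean $1$ whose Laplace transform satisfies $\Lambda(bs)=f(\Lambda(s))$. If $f$ is a polynomial, then $\Lambda$ is entire [16].

Since $ab^\beta=1$, the function $\Theta$ is positive, smooth and periodic in $\log s$. As $s\to0$, both $1-\Lambda(s)$ and $-s\Lambda'(s)$ are asymptotic to $s$. The definition of $\Theta$ and its logarithmic derivative therefore give, as $u\to0$,
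$$\psi(1-u)=u^{-\beta}\big(\Theta(u)+o(1)\big),\qquad \omega(1-u)=\alpha-\frac{2u\Theta'(u)}{\Theta(u)}+o(1). \tag{4}$$
The function $u\Theta'/\Theta$ has mean zero over a period in $\log u$, which proves (2). Since $1-x\cdot\tilde x=\|x-\tilde x\|^2/2$, we also have $\psi(x\cdot\tilde x)\asymp\|x-\tilde x\|^{-\alpha}$ near the diagonal.

Unrolling the NTK recursion gives
$$\frac{K^{(L)}(z)}{a^L}=\sum_{i=0}^L\frac{f_i(z)}{a^i}\prod_{j=i}^{L-1}\frac{f'(f_j(z))}{a}.$$
For fixed $z\in[0,1)$ we have $f_j(z)=O(a^j)$, so the product is $1+O(a^i)$ uniformly in $L$. Hence $K^{(L)}(z)/((L+1)a^L)\to\psi(z)$. Since $K^{(L)}(1)\ge1$, it follows that $K_n^{(L)}/K^{(L)}(1)\to I$. Thus $T(x_i)=x_i$, and off the training set
$$T(x)=\frac{v(x)}{\|v(x)\|},\qquad v(x)=\sum_i\psi(x\cdot x_i)\,x_i .$$
Likewise, $m_n(x)$ is the sign of $\sum_iy_i\psi(x\cdot x_i)$ whenever this sum is nonzero.

## B Proof of Theorem 1

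The map $T$ is a generalized power iteration [12]. Off the training set, convexity of $\Psi$ gives
$$\mathcal E(T(x))-\mathcal E(x)\ge v(x)\cdot(T(x)-x)=\tfrac12\|v(x)\|\,\|T(x)-x\|^2 . \tag{5}$$

Let $x$ be a fixed point outside the training set. Write $z_i=x\cdot x_i$, and let $P_x$ be the projection onto $x^\perp$. Then $v(x)=\lambda x$ with $\lambda=\sum_iz_i\psi(z_i)>0$. On the tangent space,
$$DT=\frac1\lambda\sum_i\psi'(z_i)(P_xx_i)(P_xx_i)^T,\qquad \operatorname{tr}DT=\frac{\sum_i(1-z_i^2)\psi'(z_i)}{\sum_iz_i\psi(z_i)} . \tag{6}$$
The spherical Hessian of $\mathcal E$ is $\lambda(DT-I)$, and $DT\succeq0$. So every nondegenerate interior local maximum of $\mathcal E$ outside the training set is a spurious attractor.

**Storage.** Near $x_1$ we have $v(x)=\psi(x\cdot x_1)x_1+O(1)$. Therefore
$$\|T(x)-x_1\|=O(\|x-x_1\|^\alpha), \tag{7}$$
and $x_1$ is an attractor if $\alpha>1$.

If $\alpha\le1$, then $\psi(z)\sqrt{1-z^2}$ is bounded, so each term of $\mathcal E$ is Lipschitz. Place $x_2,\dots,x_n$ on one geodesic ray from $x_1$, at angles in $[\pi/6,\pi/3]$. As $x$ leaves $x_1$ along this ray, each of their terms increases at a rate of at least $c$. For large $n$, points arbitrarily close to $x_1$ thus have energy above $\mathcal E(x_1)$. By (5), their iterates cannot converge to $x_1$.

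**Necessity of $\omega\ge d$.** Suppose $\omega(z)<d$. By (3), $(1-z^2)/z^2<d$, so $z>1/\sqrt{d+1}$. Let $x=(1,\dots,1)/\sqrt{d+1}$. On the arc from $x$ to the $i$th coordinate vector, choose $x_i$ with $x\cdot x_i=z$. The vectors $P_xx_i$ form a centered regular simplex. Hence $x$ is fixed and $DT$ is a multiple of the identity. By (6), $DT=(\omega(z)/d)I$, so $x$ is a spurious attractor.

**Sufficiency.** Let $\omega\ge d$, and suppose $x^*$ is a spurious attractor. No other nearby point is fixed, so (5) makes $x^*$ a strict local maximum of $\mathcal E$ on $\mathcal S_+^d$.

Let $S$ be the unit sphere of the smallest coordinate subspace containing $x^*$, and let $k\le d$ be the dimension of $S$. A neighborhood of $x^*$ in $S$ lies in $\mathcal S_+^d$. Since $\lambda x^*=\sum_i\psi(z_i)x_i$ and all coordinates are non-negative, every $x_i$ with $z_i>0$ lies in $S$. The other examples are orthogonal to $S$. We have $k\ge1$, since otherwise $x^*$ would be a training example. Near $x^*$, with $z_i=x\cdot x_i$,
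$$\Delta_S\,\mathcal E(x)=\sum_{x_i\in S}z_i\psi(z_i)\big(\omega(z_i)-k\big)\ge0 .$$
A subharmonic function has no strict local maximum, so we have a contradiction.

**Convergence from almost every input.** Assume $\alpha>1$, $\omega>d$ and $n\ge2$; the case $n=1$ is trivial. We adapt the arguments of [1, 14]. Note that $v$ and $\mathcal E$ are analytic on the whole sphere away from the points $\pm x_i$.

Let $(\xi_t)$ be an orbit that does not converge to a training example. By (7), it stays away from the training set, so $\mathcal E(\xi_t)$ increases to a finite limit $\mathcal E^*>0$. Put $e_t=\mathcal E^*-\mathcal E(\xi_t)$. If some $e_t$ vanishes, the orbit is stationary from then on.

Otherwise we use the Łojasiewicz inequality. Near any point $x^*$ of analyticity, it gives $|\mathcal E-\mathcal E(x^*)|^{1-\theta}\le C\|\operatorname{grad}\mathcal E\|$ for some $\theta\in(0,1)$. Covering the compact limit set of the orbit, we obtain for large $t$
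$$e_t^{1-\theta}\le C\|P_{\xi_t}v(\xi_t)\|\le C\|v(\xi_t)\|\,\|\xi_{t+1}-\xi_t\|.$$
Concavity and (5) then give
$$e_t^\theta-e_{t+1}^\theta\ge\theta e_t^{\theta-1}(e_t-e_{t+1})\ge c\|\xi_{t+1}-\xi_t\|.$$
So the orbit converges to a fixed point $x^*$ outside the training set. If no such fixed point exists, we are done.

Let $V$ be the span of the training set, and let its unit sphere $S_V$ have dimension $k\ge1$. The map $T$ takes values in $S_V$. By (6), the differential of $T|_{S_V}$ at $x^*$ is positive definite and has trace greater than $d\ge k$. It is therefore invertible and has an eigenvalue above $1$.

By the center-stable manifold theorem [17, Theorem III.7], $x^*$ has a neighborhood in $S_V$ such that the points whose orbits remain in it lie in an embedded disc of dimension below $k$. Countably many such neighborhoods cover all these fixed points. Hence every exceptional orbit enters a fixed null subset of $S_V$.

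It remains to show that preimages of null sets are null, both for $T:\mathcal S_+^d\to S_V$ and for its restriction to $S_V\cap\mathcal S_+^d$. It suffices that each differential has rank $k$ almost everywhere. The rank is $k$ when $v$ and the range of $Dv$ span $V$, which is the nonvanishing of an analytic function.

If the domain sphere has dimension at least two, it stays connected after removing the points $\pm x_i$. The rank is $k$ at $x^*$, and hence almost everywhere.

If the domain is a circle, we need $T$ to be nonconstant on each arc into which the training examples divide $S_V\cap\mathcal S_+^d$. Between consecutive examples, this follows from (7) at the two endpoints. On an outer arc, $T$ tends to the adjacent extreme example. It differs from that example inside the arc, where all the weights $\psi(x\cdot x_i)$ are positive. ∎

## C Perfect Memories of Order above $d$

**Proof of Corollary 1.** Here $f(z)=\epsilon z+(1-\epsilon)z^2$. For $z=e^{-s}$, put $F(s)=-\log f(z)$ and $G(s)=sz\psi'(z)/\psi(z)$. By (3) and $\psi\circ f=a\psi$,
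$$G(s)\ge s,\qquad G(s)=\frac{sF'(s)}{F(s)}\,G(F(s)).$$
The derivative $F'(s)=2-\epsilon/(\epsilon+(1-\epsilon)z)$ lies in $[2-\epsilon e^s,\,2-\epsilon]$. For $s\le d$, this gives $F(s)\ge7s/4$ and
$$\frac{sF'(s)}{F(s)}\ge1-\frac{\epsilon(e^s-1)}{2-\epsilon}\ge1-\frac{s}{7d}.$$
The iterates of $s$ under $F$ that lie below $d$ sum to at most $7d/3$. Iterating until $d$ is reached yields $G(s)\ge2d/3$. Hence $\omega=(e^{2s}-1)G/s>4d/3$. By (2), $\alpha>1$, and Theorem 1 applies. ∎

**Lemma 2.** *There is $M_0=M_0(d)$ such that, for $B\ge M\ge M_0$,*
$$f(1-u)=(1-u)\,e^{-Mu}\,(1+Bu)^{-d/2}\exp\Big(-\frac{dBu}{1+Bu}\Big)$$
*defines a Case 1 dual activation with*
$$N(u):=\frac{u\psi'(1-u)}{\psi(1-u)}\ge\frac d2+Mu,\qquad 0<u<1. \tag{8}$$
*In particular, $\omega>d$. Every order in $(d,\infty)$ occurs in this family.*

*Proof.* Each factor has non-negative Taylor coefficients in $z=1-u$ and radius of convergence above $1$. We have $f(0)=0$, $f(1)=1$ and
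$$a=e^{-M}(1+B)^{-d/2}e^{-dB/(1+B)},\qquad b=1+M+\tfrac32dB .$$
Put $u'=1-f(z)$. Differentiating $\psi\circ f=a\psi$ and using (3) gives
$$N(u)=\frac{uf'(z)}{u'}\,N(u')\ge\frac{uf'(z)}{f(z)} .$$
If $s=Bu\ge1$, the right side is at least
$$Mu+\frac d2\cdot\frac{s^2+3s}{(1+s)^2}\ge Mu+\frac d2,$$
so (8) holds.

Now let $u\le1/B$ and $B\ge\max(M,2)$. Direct differentiation gives $f'(z)\ge c_1B$ and $f''(z)\le C_1B^2$, where $c_1,C_1$ depend only on $d$. Since $u'\le bu$ and $b\ge B$,
$$\frac{uf'(z)}{u'}\ge\frac{f'(z)}b\ge1-C_1Bu .$$
If (8) holds at $u'$, it follows that
$$N(u)\ge\tfrac d2(1-C_1Bu)+c_1MBu\ge\tfrac d2+Mu,$$
provided $M\ge C_1d/c_1$ and $B\ge2/c_1$. The iterates of $u\mapsto u'$ tend to $1$, so backward induction proves (8). Hence $\omega=(1+z)N/z>d$.

Finally, $\alpha$ is continuous on the connected set $\{B\ge M\ge M_0\}$. It tends to $d$ as $B\to\infty$ with $M$ fixed, and to infinity as $M=B\to\infty$. ∎

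## D A Perfect Memory of Order Three in Dimension Three

**Lemma 3.** *For all large $b$, the function $f$ in (1) is a Case 1 dual activation satisfying our moment assumption. Its kernel is $\psi$, its order is $3$, and $\omega>3$.*

*Proof.* Let $\sigma(u)=u(1-u^{1/4})^{-2/3}$, an increasing bijection from $(0,1)$ to $(0,\infty)$. Then $\psi(1-u)=4\sigma(u)^{-3/2}$. In this proof we define $\Lambda=1-\sigma^{-1}$, so that
$$f(1-u)=\Lambda(b\sigma(u)).$$

*Step 1: $\Lambda$ is the Laplace transform of a positive density.* For $0<\tau<5/2$, a beta integral gives
$$\int_0^\infty s^{\tau-1}(-\Lambda'(s))\,ds=\int_0^1\sigma(u)^{\tau-1}du=\Gamma(\tau)\mathcal M(\tau), \tag{9}$$
where
$$\mathcal M(\tau)=\frac{\Gamma(1+4\tau)\,\Gamma(\frac53-\frac{2\tau}3)}{\Gamma(1+\tau)\,\Gamma(\frac53+\frac{10\tau}3)} .$$
By the duplication formula, $\mathcal M=c\,2^{-2\tau/3}\mathcal M_1\mathcal M_2\mathcal M_3$, with
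$$\mathcal M_1=\Gamma\big(\tfrac43-\tfrac\tau3\big),\qquad \mathcal M_2=\frac{\Gamma(\frac56-\frac\tau3)}{(\tau+\frac12)\Gamma(\frac23+\frac\tau3)},\qquad \mathcal M_3=\frac{(\tau+\frac12)\Gamma(\frac23+\frac\tau3)\Gamma(1+4\tau)}{\Gamma(1+\tau)\Gamma(\frac53+\frac{10\tau}3)} .$$
We claim that, for $-1/4<\tau<5/2$, each factor has the form $\int_0^\infty t^{-\tau}d\mu(t)$ with $\mu\ge0$.

For $\mathcal M_1$, take $d\mu=3t^3e^{-t^3}dt$. For $\mathcal M_2$, put $\nu=(1+2\tau)/6$ and change variables in
$$\int_0^\infty\frac{1-\cos t}{t^{1+2\nu}}\,dt=\frac{\sqrt\pi\,\Gamma(1-\nu)}{2\nu\,4^\nu\,\Gamma(\frac12+\nu)},\qquad 0<\nu<1 .$$

For $\mathcal M_3$, use $(\log\Gamma)''(x)=\sum_{j\ge0}(x+j)^{-2}$. After cancelling the terms from $\tau+\frac12$ and $\Gamma(1+\tau)$, we obtain
$$(\log\mathcal M_3)''(\tau)=\sum_{j\ge0}\big[(\tau+p_j)^{-2}-(\tau+q_j)^{-2}\big].$$
Here $20q_j=10+6j$, and $p_{j+10}=p_j+3$ for $j\ge1$. The first values are as follows.

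| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $20p_j$ | 5 | 15 | 25 | 30 | 35 | 40 | 45 | 50 | 55 | 65 | 70 |
| $20q_j$ | 10 | 16 | 22 | 28 | 34 | 40 | 46 | 52 | 58 | 64 | 70 |
| $20\sum_{i\le j}(q_i-p_i)$ | 5 | 6 | 3 | 1 | 0 | 0 | 1 | 3 | 6 | 5 | 5 |

The last row has period $10$ and is non-negative. Convexity and summation by parts give, for $t>0$,
$$\kappa(t):=\sum_j(e^{-p_jt}-e^{-q_jt})\ge t\sum_j(q_j-p_j)e^{-q_jt}\ge0 .$$
Since $(\log\mathcal M_3)''(\tau)=\int_0^\infty te^{-\tau t}\kappa(t)\,dt$, there are real constants $c_2,c_3$ with
$$\log\mathcal M_3(\tau)=c_2+c_3\tau+\int_0^\infty(e^{-\tau t}-1+\tau t)\,\frac{\kappa(t)}t\,dt,\qquad \tau>-\tfrac14 .$$
By the Lévy–Khintchine formula, $\mathcal M_3(\tau)=e^{c_2}\,\mathbb Ee^{-\tau Z}$ for a real random variable $Z$. This proves the claim.

Multiplicative convolution now gives $\mathcal M(\tau)=\int_0^\infty t^{1-\tau}w(t)\,dt$. The factor $\mathcal M_1$ makes $w$ continuous and strictly positive, and $\int w=\mathcal M(1)=1$. Uniqueness of Mellin transforms in (9) gives $\Lambda(s)=\int_0^\infty e^{-st}w(t)\,dt$.

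By Stirling's formula, $\mathcal M$ decays on vertical lines like $e^{-\pi|\operatorname{Im}\tau|/6}$, up to a power. Moving the Mellin inversion contour across the simple poles at $5/2$ and $-1/4$ shows that
$$w(t)\asymp\min(t^{1/2},t^{-9/4}). \tag{10}$$
Likewise, inverting (9) continues $\Lambda$ analytically to $|\arg s|<2\pi/3$. The poles of $\Gamma\mathcal M$ at $0$ and $5/2$ give, on $|\arg s|\le5\pi/8$,
$$|\Lambda'(s)|\le C\min(1,|s|^{-5/2}),\qquad |\Lambda(s)|\le C|s|^{-3/2}. \tag{11}$$

*Step 2: the coefficients of $f$ are non-negative.* All constants below are independent of $b$. The $k$th Taylor coefficient of $\Lambda(b(1-z))$ is
$$\pi_k=\int_0^\infty e^{-bt}\frac{(bt)^k}{k!}\,w(t)\,dt .$$
Restricting the integral to $k\le bt\le3k$ and using (10), we get
$$\pi_k\ge c\min\big(b^{-3/2}k^{1/2},\ b^{5/4}k^{-9/4}\big),\qquad k\ge1. \tag{12}$$

We next continue $f(1-u)$ to the sector $|\arg u|\le3\pi/5$, which contains the disc $|z|<1$. Fix a small $\delta>0$. For $|u|\le\delta$, use the formula $\Lambda(b\sigma(u))$, noting that $\sigma(u)=u+O(|u|^{5/4})$. For $|u|\ge\delta/2$, we have $|\psi(1-u)|\le C|u|^{-5/4}$. For large $b$ we may therefore use (1), with the local inverse of $\psi$ at $0$. The two formulas agree for real $u$, and hence on their overlap.

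By (11) and these bounds, throughout the sector
$$|f(1-u)-\Lambda(bu)|\le C\min\big(b|u|^{5/4},\ b^{-3/2}|u|^{-5/4}\big).$$
As in singularity analysis [8], apply Cauchy's formula on the rays $u=\frac1{2k}+te^{\pm3\pi i/5}$, $t\ge0$. On these rays, $|u|\asymp k^{-1}+t$ and $|z|^{-k-1}\le4(1+0.3t)^{-k-1}$. Together with (12), this gives, for $k\ge2$,
$$|a_k-\pi_k|\le C\min\big(bk^{-9/4},\ b^{-3/2}k^{1/4}\big)\le C\min(k,b)^{-1/4}\,\pi_k .$$
So there is $k_0$ such that $0<a_k\le2\pi_k$ whenever $k,b\ge k_0$.

For $1\le k<k_0$, formula (1) gives $a_k=b^{-3/2}\psi_k+O(b^{-3})$, where the Taylor coefficient $\psi_k$ is positive. Hence $a_k>0$ for all $k\ge1$ once $b$ is large.

*Step 3: conclusion.* We have $f(0)=0$, $f'(0)=b^{-3/2}$ and $1-f(1-u)\sim bu$. So $f(1)=1$, $f'(1)=b$ and $\alpha=3$. By (10), the Poisson mixture $(\pi_k)$ has a finite moment of order $9/8$, which gives our moment assumption. Uniqueness in Koenigs' theorem identifies $\psi$ as the kernel. Finally,
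$$\omega(z)=\frac{1+z}{z}\cdot\frac{6-5u^{1/4}}{4(1-u^{1/4})}>3,\qquad u=1-z. \qquad∎$$

## E Proofs of Theorem 2 and Theorem 3

Let $\alpha>d$, and let $x$ be a Lebesgue point of the input density. Then $\mathbb P(\|x-x_i\|\le t)\le C_xt^d$ for all $t$. By (4), for every $\ell>0$,
$$\mathbb E\sum_i\psi(x\cdot x_i)\,\mathbf 1\{\|x-x_i\|>\ell n^{-1/d}\}\le C_x'\,\ell^{\,d-\alpha}\,n^{\alpha/d}. \tag{13}$$

For pure power kernels, the "only if" part of the next lemma is shown in [4].

**Lemma 4.** *A Case 1 activation is Bayes optimal if and only if $\alpha=d$.*

*Proof.* The "if" part is [19, Theorem 2]. For the converse, take uniform inputs.

If $\alpha<d$, use the label $-1$ on a small ball and $+1$ elsewhere. The functions $\psi(x\cdot{})$ are uniformly integrable, so $\mathbb E[y_i\psi(x\cdot x_i)]>0$ on the ball if it is small enough. By the law of large numbers, the ball is misclassified in the limit.

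If $\alpha>d$, let the labels equal $+1$ with probability $3/4$, independently of the inputs. Fix an interior point $x$. By (13) with small $\ell$, there is $C$ such that $\sum_{j\ne i}\psi(x\cdot x_j)\le Cn^{\alpha/d}$ with probability at least $1/2$. Intersect this event with $\{\|x-x_i\|\le\delta n^{-1/d},\ y_i=-1\}$. For small $\delta$, the resulting $n$ events are disjoint and force $m_n(x)=-1$. Their total probability is at least $c\delta^d$. ∎

**Proof of Theorem 2.** By Theorem 1 and (2), a Case 1 perfect memory has $\alpha\ge d$. Lemma 2 attains every $\alpha>d$. For $\alpha=d$ there are four cases.

- If $d=1$, the condition $\alpha>1$ fails.
- If $d=2$, take $f(z)=z/(2-z)=\sum_{k\ge1}2^{-k}z^k$. Then $\psi(z)=z/(1-z)$, $\alpha=2$ and $\omega(z)=(1+z)/z^2>2$.
- If $d=3$, use Lemma 3.
- If $d\ge4$, Lemma 1 and (2) give $\omega(z)<d$ for some $z$.

The second statement follows from Lemma 4, since Case 2 networks are not Bayes optimal. ∎

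**Proof of Theorem 3.** In Lemma 2, fix $M\ge M_0$ with $e^M>(3d/2)^{d/2}$. As $B\to\infty$, the product $ab^{d/2}$ tends to a limit in $(0,1)$. Hence, for large $B$, we have $\alpha>d$ and a perfect memory. Moreover, $a(b/2)^{d/2}\ge c_0>0$, with $c_0$ independent of $B$.

By (8), $\rho(u)=u^{d/2}\psi(1-u)$ is decreasing. For small $u$ we have $u'=1-f(1-u)\ge bu/2$. Therefore
$$\rho(\tilde u)\ge\rho(u')=a(u'/u)^{d/2}\rho(u)\ge c_0\,\rho(u)\qquad\text{for }u\le\tilde u\le bu/2. \tag{14}$$

Let $\eta(x)=\mathbb E[y\mid x]$, let $w_i=\psi(x\cdot x_i)/\sum_j\psi(x\cdot x_j)$, and put $\hat\eta(x)=\sum_iw_iy_i$. The excess risk is at most $\mathbb E|\hat\eta(x)-\eta(x)|$. Fix an interior point $x$ where the density $p$ is positive and which is a Lebesgue point of $p$ and $p\eta$. Almost every input has these properties.

*Bias.* The largest kernel value is of order $n^{\alpha/d}$ in probability. By (13), the examples beyond distance $\ell n^{-1/d}$ thus have total weight tending to zero in probability as $n\to\infty$ and then $\ell\to\infty$. For fixed $\ell$, the expected sum of $|\eta(x_i)-\eta(x)|$ over the remaining examples tends to zero, by the Lebesgue point property. Hence $\mathbb E\sum_iw_i|\eta(x_i)-\eta(x)|\to0$.

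*Variance.* Given the inputs, the variance of $\hat\eta(x)$ is at most $\max_iw_i$. Let $r_1\le r_2\le\cdots$ be the ordered distances to $x$. For fixed $k$, the vector $(nr_j^d)_{j\le k}$ converges in law to a multiple of the arrival times $(\Gamma_j)_{j\le k}$ of a unit Poisson process. If $r_1$ is small and $r_k^2\le br_1^2/2$, then (14) gives $1/\max_iw_i\ge c_0\sum_{j\le k}(r_1/r_j)^d$. Thus
$$\limsup_n\mathbb E\max_iw_i\le\mathbb P\big(\Gamma_k/\Gamma_1>(b/2)^{d/2}\big)+\mathbb E\min\Big\{1,\Big(c_0\sum_{j\le k}\Gamma_1/\Gamma_j\Big)^{-1}\Big\}.$$
The right side depends neither on $x$ nor on the distribution. Since $\sum_j1/\Gamma_j=\infty$ almost surely, we can make it at most $\varepsilon^2$ by choosing first $k$ and then $B$ large. As $|\hat\eta-\eta|\le2$, the reverse Fatou lemma completes the proof. ∎

## F Proof of Theorem 4

By Lemma 4, $\alpha=d$. By Lemma 1, there is $s_0>0$ with
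$$\omega_0:=d-2s_0\Theta'(s_0)/\Theta(s_0)<d .$$
We show that $d$ nearby examples can balance the pull of all the others, and that such a configuration occurs with probability bounded away from zero.

**A stable local configuration.** Consider the scales $r=(2s_0b^{-m})^{1/2}$, $m\in\mathbb N$, and put $\psi_r=(r^2/2)^{-d/2}\Theta(s_0)$. Let $\exp_x$ be the exponential map of the sphere at an interior point $x$. By (4), as $m\to\infty$,
$$\frac{\nabla_\xi\Psi\big(\exp_x(r\xi)\cdot\exp_x(r\zeta)\big)}{r^2\psi_r}\longrightarrow H(\|\xi-\zeta\|)\,(\zeta-\xi),\qquad H(t)=t^{-d}\,\frac{\Theta(s_0t^2)}{\Theta(s_0)}.$$
The convergence holds in $C^1$ on $\|\xi\|\le\frac12$, uniformly for $\frac34\le\|\zeta\|\le\frac54$. Note that $H(1)=1$ and $H'(1)=-\omega_0$.

For an orthonormal tangent frame $e_1,\dots,e_d$, define
$$G(\xi)=\sum_jH(\|\xi-e_j\|)(e_j-\xi)-\sum_je_j .$$
Then $G(0)=0$ and $DG(0)=(\omega_0-d)I\prec0$. So there is $\delta\in(0,1)$ such that every function whose gradient is $\delta$-close to $G$ in $C^1$ has a nondegenerate local maximum in $\|\xi\|<\frac12$. Choose $\delta'\in(0,\frac14)$ so that moving each $e_j$ by at most $\delta'$ changes the first sum by less than $\delta/4$ in $C^1$.

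**The mean field.** Let $p$ be the input density, and put
$$g(x)=\int\psi(x\cdot\tilde x)\,P_x\tilde x\;p(\tilde x)\,d\tilde x .$$
The integrand is $O(\|x-\tilde x\|^{1-d})$. Hence $g$ is continuous, and it is the gradient of $U(x)=\int\Psi(x\cdot\tilde x)p(\tilde x)\,d\tilde x$.

Where a coordinate of $x$ vanishes, the same coordinate of $g(x)$ is positive. So $U$ has an interior maximum, at which $g=0$, while $g\ne0$ near the boundary. Thus $\|g\|$ takes every value in some interval $[0,g_0]$, with $g_0>0$, along a compact interior arc.

Given a large $n$, choose the largest $m$ with $\sqrt d\,r\psi_r\le ng_0$. Then $r\psi_r\asymp n$, that is, $nr^{d-1}\asymp1$. At some point of the arc, $n\|g\|=\sqrt d\,r\psi_r$. By uniform continuity, there is an interior ball around this point, with radius independent of $n$, on which
$$\Big|\frac{n\|g\|}{r\psi_r}-\sqrt d\,\Big|<\frac\delta4 .$$
In this ball choose $\asymp r^{-d}$ *sites* at mutual distance at least $4r$. At each site, choose the frame so that $\sum_je_j=-\sqrt d\,g/\|g\|$.

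**Counting configurations.** A *pattern* consists of a site $x$ and indices $i_1,\dots,i_d$ such that $x_{i_j}\in\exp_x(rB(e_j,\delta'))$ for every $j$. Here $B(e_j,\delta')$ is a ball in the tangent space. The number $Z$ of patterns satisfies
$$\mathbb EZ\asymp r^{-d}(nr^d)^d=(nr^{d-1})^d\asymp1 .$$
Patterns with disjoint index sets are independent. Two patterns can share an index only if they have the same site and use that index in the same position. Hence
$$\mathbb EZ^2\le(\mathbb EZ)^2+(1+O(nr^d))\,\mathbb EZ,$$
and the Cauchy–Schwarz inequality gives $\mathbb P(Z>0)\ge c$.

**The remaining examples.** Condition on a given pattern at a site $x$. The other $n-d$ examples remain independent with density $p$. With probability $1-o(1)$, uniformly over sites, the following three statements hold.

1. None of them is within $2r$ of $x$, since $nr^d\to0$.
2. They satisfy $\sum_i\|x-x_i\|^{-d}=o(\psi_r)$. Indeed, the sum over distances above $2r$ has mean $O(n\log(1/r))$, while $\psi_r\asymp n/r$.
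3. They satisfy $\sum_i\psi(x\cdot x_i)P_xx_i=n(g(x)+o(1))$, by the weak law for uniformly integrable summands.

By (4), the second derivatives of $\Psi(\,\cdot\,x_i)$ in normal coordinates are $O(\|x-x_i\|^{-d})$ within distance $r/2$ of $x$. So these examples contribute to $\nabla_\xi\,\mathcal E(\exp_x(r\xi))/(r^2\psi_r)$ a field that is $o(1)$-close in $C^1$ to the constant $ng(x)/(r\psi_r)$. This constant is within $\delta/4$ of $-\sum_je_j$.

The full rescaled gradient is therefore $\delta$-close to $G$. Hence $\mathcal E$ has a nondegenerate local maximum within $r/2$ of $x$, where there is no training example. By Supplementary Information B, it is a spurious attractor.

The expected number of patterns for which one of the three statements fails is $o(1)\,\mathbb EZ=o(1)$. A spurious attractor thus exists with probability at least $c-o(1)$. ∎
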